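# The Exact Integrated Error of Kernel Least Absolute Relative Error Regression under Contamination: Gaussian Curves with Polynomial Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how robust the functional kernel estimator based on the least absolute relative error (LARE) can be made by tuning. The regressor is a Gaussian curve with covariance eigenvalues $\lambda_j\sim\Lambda j^{-a}$, the regression operator is $b$-Hölder, and the noise is bounded and multiplicative. An adversary alters a fraction $t\to0$ of the responses, keeping them away from zero. At the best deterministic bandwidth, the worst-case integrated error is asymptotic to an explicit constant times $\min\{K^{-1}\log(1/t),R^{-1}\log n\}^{-b(a-1)/2}$, where $K$ and $R$ depend only on $a$. If $t\ge n^{-\tau}$ with $\tau<K/R$, no nonnegative weights that are nonincreasing in the distance do better, even if an oracle selects them separately at each curve. These lower bounds only require multiplying some responses by ten. The logarithmic dependence on $t$ is avoidable: a LARE estimator computed on a partition has a contamination term of order $t$, and this order is optimal.

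**Keywords:** functional data; relative error; kernel method; adversarial contamination; maximum bias; exact constant; small ball probability

## 1. Introduction

Robustness is the main reason to prefer an absolute loss when predicting a scalar from a curve. Laksaci, Almanjahi and Rachdi [1] propose a kernel estimator based on the LARE loss and give its pointwise almost complete rate on clean data. They test its robustness by multiplying $[tn]$ observations by ten and averaging the error over the curves. We ask how large this error is when the altered observations are chosen unfavourably, and how far tuning can reduce it.

Functional kernel regression is developed in [2]. Relative error criteria were studied by [3] for multiplicative models and by [4] for functional regressors. For Gaussian curves and clean data, pointwise lower bounds were obtained by [5] and [6]. Contaminated nonparametric regression in $\mathbb R^d$ was treated by [7] and [8]. In [8], an adversary adds to the integrated squared error of a kernel Huber estimator a term that is at most linear in $t$, up to logarithmic factors.

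In infinite dimension, a set of small Gaussian measure can fill most of the small balls around typical points. This was discovered by Preiss [9], strengthened in [10], and related to the covariance spectrum in [11], where Gaussian-weighted averages are used. It is akin to the hubs of [12]. Probabilities of randomly centred balls were evaluated in [13,14], and the tilted law of a close neighbour is familiar in lossy coding [15]. We borrow these ideas. To our knowledge, they have not been used to find the order of a kernel estimator's error under contamination, or its constant.

We obtain both, for Gaussian curves with polynomial spectrum and a bounded multiplicative Hölder model. The neighbours of a typical curve follow approximately a Gaussian law $Q$ that differs from the design law $P$. The relative entropy of $Q$ with respect to $P$ determines the smallest bandwidth that resists contamination. The Wasserstein distance between them determines the worst-case bias at that bandwidth. For example, with Brownian curves, a Lipschitz operator and $t=1/\log n$, the best kernel estimator has error of order $(\log\log n)^{-1/2}$, whereas a partition estimator achieves $O((\log n)^{-1/2})$.

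Section 2 defines the model, and Section 3 gives the assumptions and the main theorem. Section 4 examines data-driven weights, the metric and partitions. Section 5 treats Brownian curves, and Section 6 concludes. All proofs are in Appendix A.

## 2. The Contaminated Model and Its Estimation

Let $\mathcal X$ be a separable Hilbert space, with open balls $B(x,m)$. Let $(T_i,S_i)_{i\le n}$ be independent copies of $(T,S)$, where $T$ has law $P$ on $\mathcal X$ and
$$S=\theta(T)V,$$
with $V$ independent of $T$. Under the assumptions below, $1\le S\le6$, and $\theta(x)$ is the LARE regression of [1], that is, the minimizer of $s\mapsto\mathbb E(|S-s|/S\mid T=x)$.

A *contamination of level $t$* is a possibly randomized rule which, knowing $\theta$ and the sample, replaces at most $tn$ responses by numbers in $[1,\infty)$. We observe the resulting pairs $(T_i,S_i^*)$. Some floor is needed, because one response close enough to zero controls every window that contains it.

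For weights $W_i\ge0$, not all zero, let $\widehat\theta_W$ be the smallest minimizer of
$$s\mapsto\sum_{i=1}^nW_i\,\frac{|S_i^*-s|}{S_i^*}.\tag{1}$$
The kernel estimator $\widehat\theta_m(x)$ of [1] uses $W_i=M(\|T_i-x\|/m)$.

For a class $\Theta$ of operators, we measure the error of an estimator by
$$\mathcal R_n(\widehat\theta,t)=\sup\ \mathbb E\int\min\{1,|\widehat\theta(x)-\theta(x)|\}\,P(dx).$$
The supremum runs over $\theta\in\Theta$ and all contaminations of level $t$. The loss is taken to be $1$ where all the weights vanish.

## 3. The Exact Error of the Kernel Estimator

We assume the following throughout.

**(H1)** $T=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where $(e_j)$ is an orthonormal basis, the $\xi_j$ are independent $N(0,1)$ variables, and $0<\lambda_j\sim\Lambda j^{-a}$ with $\Lambda>0$ and $a>1$.

**(H2)** $\Theta$ consists of all $\theta:\mathcal X\to[2,3]$ such that $|\theta(x)-\theta(y)|\le L\|x-y\|^b$, where $L>0$ and $0<b\le1$.

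**(H3)** $M$ is measurable, vanishes outside $(0,1)$, and satisfies $0<M_-\le M\le M_+<\infty$ on $(0,1)$.

**(H4)** $V$ has a density $g$ that is Lipschitz on $\mathbb R$ and supported in $[1/2,2]$, with $g(1)>0$ and $\mathbb E[V^{-1}\operatorname{sign}(V-1)]=0$.

An example for (H4) is $g(u)=2u(1-2|u-1|)_+$. These assumptions imply conditions (HM1)–(HM3) and (HM5) of [1]. The remaining condition there concerns the bandwidth, which we leave free.

Put $w(u)=(1+u^a)^{-1}$ and $v=1-w+w^2$, and define
$$I=\int_0^\infty w\,du,\qquad R=\frac I2\Big(a-\frac1a\Big),$$
$$K=\frac12\int_0^\infty(v-1-\log v)\,du,\qquad D=\int_0^\infty u^{-a}(1-\sqrt v)^2\,du.$$
For $J>0$, define two lengths by
$$m(J)^2=\Lambda(1+1/a)I\,J^{1-a},\qquad r(J)^2=\Lambda D\,J^{1-a}.$$

**Theorem 1.** *Assume (H1)–(H4), and let $0\le t_n\to0$. With $\log(1/0)=\infty$, set*
$$\nu_n=\min\Big\{\frac{\log(1/t_n)}K,\frac{\log n}R\Big\},\qquad\Delta_n=L\,r(\nu_n)^b=L(\Lambda D)^{b/2}\nu_n^{-b(a-1)/2}.$$
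*Then, the infimum being over deterministic bandwidths,*
$$\inf_{m>0}\mathcal R_n(\widehat\theta_m,t_n)=(1+o(1))\,\Delta_n.\tag{2}$$
*Moreover, $\mathcal R_n(\widehat\theta_{m_n},t_n)\to1$ whenever $\limsup m_n/m(\nu_n)<1$. Both statements remain true if the only permitted alteration is multiplication by ten.*

Thus, once $n$ exceeds $t^{-R/K}$, further observations bring no first-order gain.

The proof uses three auxiliary results, in which a ball is replaced by a Gaussian weight. Write $B_J(x)=B(x,m(J))$ and $\beta=J^a/\Lambda$, and put
$$k_J(x,y)=\frac{e^{-\beta\|x-y\|^2/2}}{Z_J(x)},\qquad q_J(y)=\int k_J(x,y)\,P(dx),$$
where $Z_J(x)$ makes $k_J(x,\cdot)$ a probability density with respect to $P$. Let $(X,Y)$ have law $\pi_J=k_J\cdot(P\otimes P)$. Its marginals are $P$ and $Q_J=q_J\cdot P$.

We call a quantity *negligible* if it is at most $Ce^{-cJ}$ for large $J$, and a set negligible if its probability is. The positive constants $c,C$ may change from line to line. They may depend on the fixed parameters, including $\varepsilon$ and $\delta$ below, but not on $n$, $t$ or $\theta$.

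**Lemma 1.** *For every $\delta>0$, all $x$ outside a negligible set satisfy*
$$P(B_{J+1}(x))\ge e^{-(R+\delta)J},\qquad\mathbf 1_{B_J(x)}\le e^{-(R-\delta)J}k_J(x,\cdot).\tag{3}$$
*If $\pi_J(F_J)$ is negligible, there is $c>0$ such that all $x$ outside a negligible set satisfy*
$$P\{y\in B_J(x):(x,y)\in F_J\}\le e^{-cJ}P(B_{J+1}(x)).\tag{4}$$

**Lemma 2.** *For every $\varepsilon\in(0,1)$, there are Borel sets $A_J$ such that*
$$P(A_J)\le e^{-(1-\varepsilon)KJ},\qquad q_J\le e^{(1+\varepsilon)KJ}\ \text{ on }A_J,$$
*and both $Q_J(A_J^c)$ and $P\{x:\operatorname{dist}(x,A_J)<(1-\varepsilon)r(J)\}$ are negligible.*

**Lemma 3.** *For every $\varepsilon>0$, the probability $\pi_J\{|\theta(Y)-\theta(X)|>(1+\varepsilon)Lr(J)^b\}$ is negligible, uniformly in $\theta\in\Theta$.*

Together, Lemmas 1 and 3 sharpen the usual bias bound. A neighbour may lie at distance $m(J)$, but nearly all neighbours of a typical curve change $\theta$ by at most about $Lr(J)^b$.

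## 4. Smoothing Parameter Selection, Metrics and Partitions

### 4.1. Data-Driven Weights

In [1], the bandwidth is selected by cross-validation or by the bootstrap, and the simulations use a quadratic kernel. The next result covers all such choices. Call $W$ *monotone at $x$* if the $W_i$ are not all zero and are given by a nonnegative, nonincreasing function of $\|T_i-x\|$. Nearest neighbour weights and Gaussian kernels are included.

**Theorem 2.** *Assume (H1), (H2) and (H4). Let $t_n\to0$ with $t_n\ge n^{-\tau}$ for some $\tau<K/R$, and let $\gamma\in(0,1)$. There are a function $\theta\in\Theta$, independent of $n$, and contaminations of level $t_n$ that only multiply responses by ten, such that*
$$\liminf_{n\to\infty}\mathbb P\Big(\widehat\theta_W\ge\theta(X)+(1-\gamma)\Delta_n\ \text{ for every }W\text{ monotone at }X\Big)\ge1-\gamma.$$
*Here $X\sim P$ is independent of the sample.*

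In this range, every rule for selecting monotone weights therefore has error at least $(1-o(1))\Delta_n$. This holds even if the rule depends on $x$, on the responses and on $\theta$.

### 4.2. The Random Matrix Metric

The cleaned Mahalanobis metric of [1], computed from the true covariance with a fixed noise level $\bar\lambda>0$, corresponds to
$$\|x\|_*^2=\sum_j\frac{\langle x,e_j\rangle^2}{\max(\lambda_j,\bar\lambda)}.$$
For this Hilbert norm, the covariance eigenvalues are $\min(1,\lambda_j/\bar\lambda)\sim(\Lambda/\bar\lambda)j^{-a}$. Theorems 1 and 2 apply when (H2) is read in the same norm, with $K$, $R$ and $D$ unchanged.

### 4.3. A Partition Estimator

Let $k=\lfloor\sqrt n\rfloor$, and let $H_1,\dots,H_k$ be the Voronoi cells of $T_1,\dots,T_k$, with ties broken by index. Such cells were used for classification by [16]. For $x\in H_l$, define $\widetilde\theta(x)$ by (1) with $W_i=\mathbf 1\{i>k,\ T_i\in H_l\}$. Each response now affects at most one cell.

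**Theorem 3.** *Assume (H1), (H2) and (H4). There are $c,C>0$ such that, for all $n\ge4$ and $t\in[0,1]$,*
$$ct\le\inf_{\widehat\theta}\mathcal R_n(\widehat\theta,t)\le\mathcal R_n(\widetilde\theta,t)\le C\big\{t+(\log n)^{-b(a-1)/2}\big\},$$
*where the infimum is over all estimators.*

The error of $\widetilde\theta$ is thus $O(\Delta_n)$ for every sequence $t_n\to0$. It is $o(\Delta_n)$ when, in addition, $\log(1/t_n)=o(\log n)$.

## 5. The Case of Brownian Curves

For Brownian motion in $L^2[0,1]$, we have $a=2$ and $\Lambda=\pi^{-2}$. The constants are
$$R=\frac{3\pi}8,\qquad K=\frac\pi8(7-4\sqrt3),\qquad D\approx0.0272.$$
For $b=1$, the bias $Lr(J)$ is about $0.107\,Lm(J)$, and
$$\Delta_n\approx L\max\Big\{\frac{0.0088}{\sqrt{\log(1/t_n)}},\ \frac{0.057}{\sqrt{\log n}}\Big\}.$$
Contamination determines the error when $t_n$ exceeds $n^{-(7-4\sqrt3)/3}\approx n^{-0.024}$. This exponent is small. The theorems describe a large-sample limitation, and they do not predict the outcome of the 32-curve experiment in [1].

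## 6. Conclusions and Prospects

Under (H1)–(H4), the error of the best kernel LARE estimator decreases only as a power of $\log(1/t)$, while linear dependence on $t$ is attainable with the same loss function. The cause is that the windows of most curves draw on the same small part of the sample.

Several questions remain. We have not determined the minimax rate in $n$ over all estimators, and Theorem 2 does not cover $t_n\le n^{-K/R}$. Signed weights, estimated metrics and non-Hilbert norms also lie outside our results.

## Appendix A

We first collect three tools.

**Scores.** Put $\psi(y,s)=\operatorname{sign}(y-s)/y$, so that $|\psi|\le1$ for $y\ge1$. By convexity of (1), $\widehat\theta_W\ge s$ if the score $\sum_iW_i\psi(S_i^*,s)$ is positive, and $\widehat\theta_W\le s$ if it is negative. By (H4), for $(\vartheta,s)\in[2,30]\times[1,4]$,
$$\Psi(\vartheta,s):=\mathbb E\psi(\vartheta V,s)=\frac2\vartheta\int_{s/\vartheta}^1\frac{g(u)}u\,du=\kappa(\vartheta,s)(\vartheta-s),\qquad c\le\kappa\le C.\tag{A1}$$
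Indeed, $\kappa$ extends to a continuous positive function on this compact set. The function $\Psi$ is Lipschitz there.

**Sampling bounds.** Let $N(F)=\#\{i:T_i\in F\}$. Since $\mathbb E[1/(1+\mathrm{Bin}(n-1,p))]\le1/(np)$, leaving out one observation at a time gives
$$\mathbb E\frac{N(F)}{\max\{1,N(B)\}}\le\frac{2P(F)}{P(B)}.\tag{A2}$$
For i.i.d. real pairs $(d_i,U_i)$,
$$\mathbb E\sup_{m}\Big|\sum_{i=1}^n\big(U_i\mathbf 1_{d_i<m}-\mathbb EU_i\mathbf 1_{d_i<m}\big)\Big|\le4\sqrt{n\,\mathbb EU_1^2}.\tag{A3}$$
To see this, symmetrize, order the terms by $d_i$, and apply Doob's $L^2$ inequality to the random signs.

**Gaussian coordinates.** Put
$$z_j=\beta\lambda_j,\qquad w_j=\frac{z_j}{1+z_j},\qquad v_j=1-w_j+w_j^2\in[3/4,1],\qquad\sigma_j=\sqrt{v_j}.$$
Write $\xi_j=\langle x,e_j\rangle/\sqrt{\lambda_j}$ and $\eta_j=\langle y,e_j\rangle/\sqrt{\lambda_j}$. Completing the square gives
$$-\log Z_J(x)=\tfrac12\sum_j\log(1+z_j)+\tfrac12\sum_jw_j\xi_j^2.\tag{A4}$$
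It also shows that, under $\pi_J$, $\eta_j=w_j\xi_j+\sqrt{1-w_j}\,\zeta_j$, where all the $\xi_j,\zeta_j$ are independent $N(0,1)$ variables. In particular, the $\eta_j^*=\eta_j/\sigma_j$ are independent $N(0,1)$ variables.

Let $\varphi$ be continuous with $0\le\varphi(z)\le C\log(1+z)$. Since $z_{\lceil uJ\rceil}\to u^{-a}$ and $z_{\lceil uJ\rceil}\le Cu^{-a}$, dominated convergence gives $J^{-1}\sum_j\varphi(z_j)\to\int_0^\infty\varphi(u^{-a})\,du$. If $\varphi$ is also bounded and the $\chi_j$ are independent $N(0,1)$ variables, then for every $\delta>0$,
$$\mathbb P\Big(\Big|\sum_j\varphi(z_j)\chi_j^2-J\int_0^\infty\varphi(u^{-a})\,du\Big|>\delta J\Big)\ \text{ is negligible.}\tag{A5}$$
This follows from the inequality of [17]: for $c_j\ge0$, the variable $|\sum c_j(\chi_j^2-1)|$ exceeds $2\|c\|_2\sqrt u+2\|c\|_\infty u$ with probability at most $2e^{-u}$. We describe (A5) by saying that the sum *concentrates at* $J\int_0^\infty\varphi(u^{-a})\,du$.

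**Proof of Lemma 1.** The logarithmic asymptotics of randomly centred balls go back to [13]; we prove the form needed here. Integration by parts gives $\int_0^\infty\log(1+u^{-a})\,du=aI$ and $\int_0^\infty w(1-w)\,du=I/a$. By (A4), $-\log Z_J(X)$ concentrates at $(a+1)IJ/2$. Also $\beta m(J)^2/2=(1+1/a)IJ/2$, and these two quantities differ by $RJ$. The second inequality in (3) now follows from
$$\mathbf 1_{B_J(x)}\le e^{\beta m(J)^2/2}Z_J(x)\,k_J(x,\cdot).$$

Under $\pi_J$, the variable $\beta\|Y-X\|^2$ has the law of $\sum_jw_j(2-w_j)\chi_j^2$, so it concentrates at $\beta m(J)^2$. Apply this with $J'=(1+h)J$ and $\beta'=J'^a/\Lambda$, where $h>0$ is fixed. By Markov's inequality, for $x$ outside a negligible set, the density $k_{J'}(x,\cdot)$ gives mass at least $1/2$ to the shell
$$m((1+2h)J)<\|y-x\|<m(J+1).$$
Hence
$$P(B_{J+1}(x))\ge\tfrac12Z_{J'}(x)\exp\{\beta'm((1+2h)J)^2/2\}.$$
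For $h$ small enough, this is at least $e^{-(R+\delta)J}$ outside a negligible set.

Finally, suppose that $\pi_J(F_J)\le Ce^{-c_0J}$. For $x$ outside a negligible set, the section of $F_J$ at $x$ has mass at most $e^{-c_0J/2}$ under $k_J(x,\cdot)$. Then (3) with $\delta=c_0/8$ gives (4) with $c=c_0/4$. □

**Proof of Lemma 2.** Under $Q_J$, the $\eta_j$ are independent $N(0,v_j)$ variables, and $\sum_j(1-v_j)<\infty$. Thus, almost surely,
$$\log q_J(Y)=-\tfrac12\sum_j\log v_j-\tfrac12\sum_j(1-v_j)\eta_j^{*2},$$
which concentrates at $KJ$.

The inequality $2\xi_j\eta_j\le\sigma_j\xi_j^2+\eta_j^2/\sigma_j$ yields, for all $x$ and $y$,
$$\beta\|x-y\|^2\ge\sum_jz_j(1-\sigma_j)\xi_j^2-\sum_jz_j\sigma_j(1-\sigma_j)\eta_j^{*2}=:\Phi_1(x)-\Phi_2(y).$$
Since $z_j(1-\sigma_j)\le z_j(1-v_j)=w_j^2$, we can use (A5). It shows that $\Phi_1(X)$ and $\Phi_2(Y)$ concentrate at $D_1J$ and $D_2J$, for constants with $D_1-D_2=D$. Define
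$$A_J=\big\{y:\ |\log q_J(y)-KJ|\le\varepsilon KJ,\ \ \Phi_2(y)\le(D_2+\varepsilon D/2)J\big\}.$$
Then $Q_J(A_J^c)$ is negligible, and $1\ge Q_J(A_J)\ge e^{(1-\varepsilon)KJ}P(A_J)$.

Outside a negligible set, $\Phi_1(x)\ge(D_1-\varepsilon D/2)J$. For such $x$ and every $y\in A_J$, we get $\|x-y\|^2\ge(1-\varepsilon)DJ/\beta=(1-\varepsilon)r(J)^2$. □

**Proof of Lemma 3.** Let $Y^*=\sum_j\sqrt{\lambda_j}\,\eta_j^*e_j$. The variable
$$\beta\|Y-Y^*\|^2=\sum_jz_j(1-\sigma_j)^2\eta_j^{*2}$$
concentrates at $DJ=\beta r(J)^2$. Hence $|\theta(Y)-\theta(Y^*)|\le(1+\varepsilon/2)Lr(J)^b$ outside a negligible event.

To compare $Y^*$ with $X$, we use the Maurey–Pisier rotation argument [18], with a separate angle in each coordinate. Write $\eta_j^*=\xi_j\cos\alpha_j+\zeta_j\sin\alpha_j$, where $\alpha_j\in[0,\pi/2]$ and $\sin^2\alpha_j=(1-w_j)/v_j$. The path
$$X_s=\sum_j\sqrt{\lambda_j}\,\big(\xi_j\cos s\alpha_j+\zeta_j\sin s\alpha_j\big)e_j,\qquad0\le s\le1,$$
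joins $X$ to $Y^*$. Its derivative $\dot X_s$ is a centred Gaussian vector independent of $X_s$, with covariance eigenvalues
$$\lambda_j\alpha_j^2\le\frac{\pi^2}4\cdot\frac43\,\lambda_j(1-w_j)\le\frac4\beta.$$

Let $f$ be smooth, $\ell$-Lipschitz and dependent on finitely many coordinates. Jensen's inequality gives, for real $u$,
$$\mathbb Ee^{u(f(Y^*)-f(X))}\le\int_0^1\mathbb Ee^{u\langle\nabla f(X_s),\dot X_s\rangle}\,ds\le e^{2u^2\ell^2/\beta}.$$
Projection, mollification and Fatou's lemma extend the resulting bound to every $\ell$-Lipschitz $f$. Therefore, for $h>0$,
$$\mathbb P(|f(Y^*)-f(X)|>\ell h)\le2e^{-\beta h^2/8}.$$

Take $h=\delta r(J)$, $\ell=Lh^{b-1}$ and $f(x)=\inf_y\{\theta(y)+\ell\|x-y\|\}$. This function is $\ell$-Lipschitz, and $0\le\theta-f\le Lh^b$. Thus $|\theta(Y^*)-\theta(X)|\le3L\delta^br(J)^b$ with probability at least $1-2e^{-\delta^2DJ/8}$. Choose $\delta$ so that $3\delta^b=\varepsilon/2$. □

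**Proof of Theorem 1.** Fix $\varepsilon\in(0,1/4)$, take $A_J$ from Lemma 2, and write $t=t_n$. For the bandwidth $m(J)$, put $p(x)=P(B_J(x))$ and
$$\Sigma_x(s)=\frac1{np(x)}\sum_iM\big(\|T_i-x\|/m(J)\big)\psi(S_i,s).$$
This normalized clean score has variance at most $M_+^2/(np(x))$.

*Upper bound.* Take $J=(1-3\varepsilon)\nu_n$, $\rho=Lr(J)^b$ and $\delta=\varepsilon\min(K,R)/2$. Set
$$F_J=\{(x,y):y\notin A_J\ \text{ or }\ |\theta(y)-\theta(x)|>(1+\varepsilon)\rho\}.$$
By Lemmas 1–3, the set $G$ on which (3) and (4) hold has a negligible complement. On $G$, we have $np(x)\ge e^{\varepsilon R\nu_n}$. By (A1) and (4), for large $n$ and $s_\pm=\theta(x)\pm(1+2\varepsilon)\rho$,
$$\mathbb E\Sigma_x(s_-)\ge c\rho,\qquad\mathbb E\Sigma_x(s_+)\le-c\rho.\tag{A6}$$

Contamination changes $\Sigma_x$ by at most $2M_+\Gamma(x)$, where $\Gamma(x)$ is the number of altered observations in $B_J(x)$ divided by $np(x)$. For $y\in A_J$, (3) gives
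$$\int_G\frac{\mathbf 1_{B_J(x)}(y)}{p(x)}\,P(dx)\le e^{2\delta J}q_J(y)\le e^{(1+2\varepsilon)KJ}.$$
Use this for the altered observations in $A_J$, and use (4) for all the observations outside $A_J$. Since $t\le e^{-K\nu_n}$,
$$\mathbb E\int_G\Gamma\,dP\le te^{(1+2\varepsilon)KJ}+e^{-cJ}\le e^{-\varepsilon K\nu_n}+e^{-cJ}.$$

The quantity $\rho$ decreases only polynomially in $J$. By the inequalities of Chebyshev and Markov, the contaminated scores therefore have the signs in (A6), except on a set of negligible joint probability in $x$ and the sample. Hence
$$\mathcal R_n(\widehat\theta_{m(J)},t)\le(1+2\varepsilon)\rho+Ce^{-cJ}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the upper bound in (2).

*Lower bound.* Write an arbitrary bandwidth sequence as $m_n=m(J)$, with $J$ depending on $n$. After passing to a subsequence, one of four cases holds.

*Case 1: $J$ is bounded.* Then $m_n\ge m_0>0$. Take $\theta(x)=2+\min(1,L\|x\|^b)$ and no contamination. For $\|x\|<m_0/4$, the window contains the set $\{m_0/4<\|y\|<m_0/2\}$. This set has positive probability, and $\theta-2$ is bounded away from zero on it.

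Since $\theta\ge2$ everywhere, (A1) shows that the unnormalized score at $2+h$ has mean at least $cn$, for a small fixed $h>0$. Its variance is $O(n)$. Thus $\widehat\theta_{m_n}(x)\ge2+h$ with probability tending to one, while $\theta\le2+h/2$ on a ball around the origin. The error stays bounded away from zero.

*Case 2: $RJ\ge(1+2\varepsilon)\log n$.* Integrating the second inequality in (3), with $\delta$ small, shows that $np(x)\to0$ uniformly outside a negligible set. The window is empty with probability tending to one, so the error tends to $1$.

*Case 3: $KJ\ge(1+2\varepsilon)\log(1/t)$.* Then $P(A_J)=o(t)$, so $N(A_J)\le tn$ with probability tending to one. Take $\theta\equiv2$ and, on that event, multiply by ten every response with $T_i\in A_J$. At $s=3$, these observations have $\psi\ge1/40$.

Apply (4) with $F_J=\mathcal X\times A_J^c$, and then (A2). The proportion of other observations in the window, taken to be zero if the window is empty, tends to zero in probability. With probability tending to one, the window is therefore empty or $\widehat\theta_{m_n}(x)\ge3$. Again the error tends to $1$.

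*Case 4: $J\to\infty$ and $J\le(1+2\varepsilon)\nu_n$.* We use no contamination. Put $\rho=L((1-\varepsilon)r(J))^b$ and
$$\theta_\pm(x)=\tfrac52\pm\min\{\rho,L\operatorname{dist}(x,A_J)^b\}.$$
For large $n$, both functions belong to $\Theta$. They equal $5/2$ on $A_J$. Generate the two samples from the same $(T_i,V_i)$. For $x$ outside a negligible set, $\theta_\pm(x)=5/2\pm\rho$ and $P(B_J(x)\setminus A_J)\le e^{-c_1J}p(x)$, for some $c_1>0$. There are two possibilities.

- If $np(x)\le e^{c_1J/2}$, then with probability at least $1-e^{-c_1J/2}$ all the observations in the window lie in $A_J$. The two windows then contain the same data, and the two losses sum to at least $2\rho$.
- If $np(x)>e^{c_1J/2}$, apply (A1) and Chebyshev's inequality to $\Sigma_x(5/2\pm\varepsilon\rho)$. Outside a negligible event, both estimates lie within $\varepsilon\rho$ of $5/2$, and the two losses sum to at least $2(1-\varepsilon)\rho$.

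Averaging over the two functions gives
$$\mathcal R_n(\widehat\theta_{m_n},t)\ge(1-o(1))(1-\varepsilon)^{1+b}(1+2\varepsilon)^{-b(a-1)/2}\Delta_n.$$

As $\varepsilon$ is arbitrary, (2) follows. If $\limsup m_n/m(\nu_n)<1$, then for small $\varepsilon$ Cases 2 and 3 cover all large $n$, which proves the second assertion. The only alteration used was multiplication by ten. □

**Proof of Theorem 2.** Here $\nu_n=\log(1/t_n)/K$. Choose $\varepsilon\in(0,1/4)$ and $\delta>0$ so small that
$$(R+3\delta)(1+2\varepsilon)\tau<K.\tag{A7}$$
In this proof, $J$ runs over the integers. Put $\rho_J=L((1-\varepsilon)r(J))^b$ and, for a large fixed $J_0$, define
$$\theta(x)=2+\sup_{J\ge J_0}\big(\rho_J-L\operatorname{dist}(x,A_J)^b\big)_+.$$
Then $\theta\in\Theta$, and $\theta\ge2+\rho_J$ on $A_J$.

Negligible probabilities are summable over $J$. For $J_0$ large, there is therefore a set $G$ with $P(G)\ge1-\varepsilon$ on which $\theta=2$ and, for all $J\ge J_0$, both (3) and the following bound hold:
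$$P(B_J(x)\setminus A_J)\le e^{-cJ}P(B_{J+1}(x)).\tag{A8}$$

Let $J_1=\lceil(1+2\varepsilon)\nu_n\rceil$ and $A=\bigcup_{J\ge J_1}A_J$. Lemma 2 gives $P(A)=o(t_n)$. Multiply by ten all the responses with $T_i\in A$, unless this exceeds the budget. The exception has probability $o(1)$. We may thus work with the i.i.d. sample whose operator is $\theta^*=\theta\,(1+9\cdot\mathbf 1_A)\ge\theta$.

Fix $x\in G$ and put $s=2+(1-\varepsilon)\rho_{J_1}$. We show that, with probability tending to one,
$$\Xi(m):=\sum_{i:\,T_i\in B(x,m)}\psi(S_i^*,s)>0\quad\text{whenever }N(B(x,m))\ge1.\tag{A9}$$

*Small radii: $m(J+1)<m\le m(J)$ with $J\ge J_1$.* By (A2), (A8) and a union bound, with probability tending to one,
$$N(B_J(x)\setminus A_J)<\tfrac1{100}\max\{1,N(B_{J+1}(x))\}\quad\text{for all }J\ge J_1.$$
In every nonempty ball of such a radius, more than 99% of the observations are then altered. These have $\psi\ge1/60$, and the others have $\psi\ge-1$. Hence $\Xi(m)>0$.

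*Intermediate radii: $m(J+1)<m\le m(J)$ with $J_0\le J<J_1$.* We have $\theta^*-s\ge\varepsilon\rho_J$ on $A_J$, and $\theta^*-s\ge-\rho_J$ everywhere. If $J_0$ is large enough, (A1) and (A8) give
$$\mathbb E\,\Xi(m)\ge cn\rho_JP(B_{J+1}(x)).$$
By (A3) and (3), the probability that $\Xi(m)\le0$ for some intermediate radius is at most
$$C\sum_{J_0\le J<J_1}\frac{\sqrt{nP(B_J(x))}}{n\rho_JP(B_{J+1}(x))}\le\frac{CJ_1}{\rho_{J_1}}\Big(\frac{e^{(R+3\delta)J_1}}n\Big)^{1/2}.$$
This tends to zero by (A7).

*Large radii: $m>m(J_0)$.* By (A1),
$$n^{-1}\mathbb E\,\Xi(m)\ge c\rho_{J_0}P(B_{J_0}(x)\cap A_{J_0})-C(s-2).$$
The first term is positive and independent of $n$, and the second tends to zero. By (A3), the fluctuations of $\Xi$ are uniformly $O_{\mathbb P}(\sqrt n)$. This completes the proof of (A9).

Every weight vector that is monotone at $x$ is a positive combination of indicators of nonempty balls around $x$. By (A9), its score at $s$ is positive, so $\widehat\theta_W\ge\theta(x)+(1-\varepsilon)\rho_{J_1}$. Finally,
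$$\frac{(1-\varepsilon)\rho_{J_1}}{\Delta_n}\to(1-\varepsilon)^{1+b}(1+2\varepsilon)^{-b(a-1)/2}.$$
Integrate over $G$, and take $\varepsilon$ small in terms of $\gamma$. □

**Proof of Theorem 3.** Condition on $T_1,\dots,T_k$. Put $n'=n-k\ge n/2$, $p_l=P(H_l)$ and
$$E_l=\sup_{1\le s\le4}\Big|\frac1{n'}\sum_{i>k}\mathbf 1_{H_l}(T_i)\psi(S_i^*,s)-p_l\Psi(\theta(T_l),s)\Big|.$$
If $0<h\le1$ and $cp_lh>E_l$, then (A1) fixes the signs of the score at $\theta(T_l)\pm h$. The cell then contains an observation, and $|\widetilde\theta-\theta(T_l)|\le h$ on $H_l$. Consequently, the integrated loss is at most $C\sum_lE_l+\Omega$, where
$$\Omega=\sum_l\int_{H_l}|\theta(x)-\theta(T_l)|\,P(dx).$$

Contamination contributes at most $2tn/n'$ to $\sum_lE_l$. For the clean part, write $\psi(S,s)=S^{-1}(\mathbf 1_{S>s}-\mathbf 1_{S<s})$, and use (A3) and the Lipschitz property of $\Psi$. The conditional mean of $\sum_lE_l$ is at most
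$$4t+8\sum_l\sqrt{p_l/n'}+C\Omega\le4t+Cn^{-1/4}+C\Omega.$$

Now apply (3) with $J=(\log k)/(2R)$ and $\delta=R/2$. Outside a negligible set, $P(B_J(x))\ge k^{-3/4}$. This ball then misses all of $T_1,\dots,T_k$ with probability at most $e^{-k^{1/4}}$. Hence
$$\mathbb E\,\Omega\le Lm(J)^b+Ce^{-cJ}+e^{-k^{1/4}}\le C(\log n)^{-b(a-1)/2},$$
which proves the upper bound.

The lower bound is the usual two-point argument for contamination; see [19]. Let $t>0$, $\theta_0\equiv2$ and $\theta_1\equiv2+c_0t$. Since $g$ is Lipschitz with compact support, the two response laws are within $t/4$ in total variation when $c_0$ is small.

Couple the responses maximally. By Markov's inequality, the two samples differ in at most $tn$ places with probability at least $3/4$. On that event, a contamination can turn the second sample into the first. The two expected losses of any estimator therefore sum to at least $3c_0t/4$. □

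## References

1. Laksaci, A., Almanjahi, I.M. and Rachdi, M., 2025. Nonparametric functional least absolute relative error regression: application to econophysics. Preprints, doi:10.20944/preprints202512.0947.v1.
2. Ferraty, F. and Vieu, P., 2006. Nonparametric Functional Data Analysis. Springer.
3. Chen, K., Guo, S., Lin, Y. and Ying, Z., 2010. Least absolute relative error estimation. Journal of the American Statistical Association, 105, pp.1104–1112.
4. Demongeot, J., Hamie, A., Laksaci, A. and Rachdi, M., 2016. Relative-error prediction in nonparametric functional statistics: theory and practice. Journal of Multivariate Analysis, 146, pp.261–268.
5. Mas, A., 2009. Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data. arXiv:0901.0264.
6. Chowdhury, J. and Chaudhuri, P., 2016. Convergence rates for kernel regression in infinite dimensional spaces. arXiv:1610.09957.
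7. Du, S.S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A., 2018. Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.
8. Zhao, P. and Wan, Z., 2023. Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
9. Preiss, D., 1981. Gaussian measures and the density theorem. Commentationes Mathematicae Universitatis Carolinae, 22, pp.181–193.
10. Preiss, D., Riss, E. and Tišer, J., 2021. A set of positive Gaussian measure with uniformly zero density everywhere. Journal of the European Mathematical Society, 23, pp.2439–2466.
11. The Lebesgue differentiation theorem in infinite dimensions, 2026. arXiv:2612.15441.
12. Radovanović, M., Nanopoulos, A. and Ivanović, M., 2010. Hubs in space: popular nearest neighbors in high-dimensional data. Journal of Machine Learning Research, 11, pp.2487–2531.
13. Dereich, S., 2003. Small ball probabilities around random centers of Gaussian measures and applications to quantization. Journal of Theoretical Probability, 16, pp.427–449.
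14. Dereich, S. and Lifshits, M.A., 2005. Probabilities of randomly centered small balls and quantization in Banach spaces. Annals of Probability, 33, pp.1397–1421.
15. Kontoyiannis, I. and Zamir, R., 2006. Mismatched codebooks and the role of entropy coding in lossy data compression. IEEE Transactions on Information Theory, 52, pp.1922–1938.
16. Györfi, L. and Weiss, R., 2021. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. Journal of Machine Learning Research, 22.
17. Laurent, B. and Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 28, pp.1302–1338.
18. Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics, 1206, pp.167–241. Springer.
19. Chen, M., Gao, C. and Ren, Z., 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 46, pp.1932–1960.
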